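# Learning under Unknown Recoverable Label Noise: A Sharp Threshold at Minmax Error One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiclass classification with label noise, each training sample comes from an unknown mixture of the class distributions. Consistent rules are known when the mixing matrix is recoverable (its inverse has nonpositive off-diagonal entries) and the classes are jointly irreducible. No finite sample can refute irreducibility, however, and the resulting guarantees are not uniform. We keep recoverability, drop irreducibility, and determine what can still be learned.

Suppose that some classifier in a given family errs with probability at most $r$ on every class. The smallest worst-class error that can be guaranteed, uniformly in the number of classes, is exactly $2r$ for $r\le 1/3$, and it jumps to $1$ for $r>1/3$. For $r<1/3$ and families of finite VC complexity, an explicit rule attains $2r$ up to a sampling error of order $\sqrt{\log n/n}$, proportional to the norm of the inverse mixing matrix. For $r<1/16$, a second rule attains $2r+O(r^2)$, plus sampling error, in polynomial time given empirical risk minimization oracles. It also estimates every class distribution to within $O(r)$, and it is consistent at any error level under joint irreducibility.

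## 1 Introduction

There are $L$ classes with distributions $P_1,\dots,P_L$. The learner receives $n$ independent observations from each of the contaminated distributions
$$\tilde P_i=\sum_{j=1}^L\pi_{ij}P_j,\qquad i\in[L]:=\{1,\dots,L\},$$
where the stochastic matrix $\Pi=[\pi_{ij}]$ is unknown. We write $\tilde{\boldsymbol P}=\Pi\boldsymbol P$ and call $(\boldsymbol P,\Pi)$ a *problem*. A classifier $f$ is judged on the clean distributions by its minmax error
$$R(f)=\max_\ell R_\ell(f),\qquad R_\ell(f)=P_\ell(f\ne\ell).$$
For a randomized classifier, $R_\ell$ also averages over the randomization.

Blanchard and Scott (2014) constructed a consistent rule for this criterion under two conditions.

- The noise is *recoverable*: $\Pi^{-1}$ exists and has positive diagonal and nonpositive off-diagonal entries.
- The classes are *jointly irreducible*: if $\sum_j\gamma_jP_j$ is a distribution, then every $\gamma_j\ge0$.

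Without the second condition the $P_j$ are not identifiable. We ask how well one can classify nonetheless.

Let $\mathcal F$ be a family of classifiers, possibly all of them. A *population rule* is given $\mathcal F$, a number $r$ and $\tilde{\boldsymbol P}$, and returns a randomized classifier that need not lie in $\mathcal F$. Consider its largest minmax error over all $L$, all sample spaces, all $\mathcal F$, and all problems with recoverable noise in which some $f\in\mathcal F$ has $R(f)\le r$. Let $\varphi(r)$ be the infimum of this quantity over population rules.

**Theorem 1.** *For $r\in[0,1]$,*
$$\varphi(r)=\begin{cases}2r,& r\le 1/3,\\ 1,& r>1/3.\end{cases}$$

Up to the threshold, unknown recoverable noise at most doubles the error, however heavy the noise and however many the classes. Just beyond it, there are problems on which every rule misclassifies some class almost always.

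We also prove the following, each for recoverable noise.

- Below the threshold, the factor two is attained from finite samples by a rule that knows neither $r$ nor any bound on the noise (Theorem 2).
- At every fixed sample size, both lower bounds hold even over jointly irreducible problems (Theorem 3).
- For small $r$, the factor two is attained to first order in polynomial time with optimization oracles (Theorem 4). The algorithm is a stable form of decontamination.

Recoverability cannot be replaced by the requirement that most labels be correct. Under that requirement no rule guarantees an error below $1/2$, for any $r>0$ (Proposition 2).

### 1.1 Motivation

Moving an arbitrarily small mass from each class to a point of its own makes any distributions jointly irreducible. Irreducibility therefore places no constraint on a finite sample. Theorem 1 and its sample versions describe what can be promised in the model of Blanchard and Scott before an unknown asymptotic regime is reached.

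Our premise on the classes is only that they could be separated reasonably well if the labels were clean. Our premise on the noise is the original one. It covers a common background contaminating all classes, crowdsourcing by experts and random guessers, and semi-supervised novelty detection (Blanchard and Scott, 2014).

### 1.2 Related Work

Katz-Samuels et al. (2019) extend decontamination under joint irreducibility to demixing and to partial labels. For two classes, Blanchard et al. (2016) characterize identifiability, and Scott (2015) and Reeve and Kabán (2019) obtain rates under quantitative forms of irreducibility.

Li et al. (2021) identify multiclass noise under a sufficiently scattered condition. Barbarino et al. (2025) prove stability of the underlying minimum-volume factorization, with tolerances that depend on the rank. De Juan et al. (2026) give finite-sample bounds for estimating the transition matrix. In our setting the noise matrix is in general not identifiable.

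Without identifiability, Menon et al. (2015) show that the binary balanced error can be minimized directly on noisy data. Bakshi and Maity (2023) show that, outside the balanced binary case, the Bayes classifier cannot in general be learned. The determinant loss of Xu et al. (2019) has minimizers that are unaffected by invertible noise, but their analysis does not bound the classification error for overlapping classes. The bounds of Zhu et al. (2024) include the mass of the region where the noisy and clean Bayes classifiers disagree. We know of no earlier multiclass bound, under unknown recoverable noise, whose only non-vanishing term depends on the best clean error alone.

We borrow several ideas. Recovering each class by subtracting the other contaminated distributions is due to Blanchard and Scott. Lemma 1 is the classical maximum principle for M-matrices (Berman and Plemmons, 1994). Greedy selection of extreme points is familiar from near-separable factorization (Arora et al., 2012; Gillis and Vavasis, 2014). Asking for an optimal approximation factor follows work on density estimation (Bousquet et al., 2019).

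### 1.3 Outline

Section 2 collects facts about recoverable noise. Sections 3 and 4 give the upper and lower bounds, Section 5 the efficient algorithm, and Section 6 an extension and open questions. All proofs are in the supplemental material.

## 2 Recoverable Noise

For $i\in[L]$ let
$$\mathcal K_i=\Big\{b\in\mathbb R^L:\ \sum_jb_j=1,\ \ b_j\le0\text{ for }j\ne i\Big\}.$$
The signed measures $b^T\tilde{\boldsymbol P}$ with $b\in\mathcal K_i$ arise from $\tilde P_i$ by subtracting multiples of the other $\tilde P_j$ and renormalizing. The matrix $\Pi$ is recoverable exactly when the $i$th row $B^i$ of $B:=\Pi^{-1}$ lies in $\mathcal K_i$ for every $i$. We set $\Lambda=\max_i\|B^i\|_1$, and write $e_i$ for the standard basis vectors and $x^\pm=\max(\pm x,0)$.

**Lemma 1.** *Let $M$ be a matrix whose $i$th row lies in $\mathcal K_i$ for every $i$.*

*(a) $M$ is invertible and $M^{-1}$ is stochastic, hence recoverable.*

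*(b) $b^TM^{-1}e_i>0$ for all $b\in\mathcal K_i$.*

*(c) Partition $[L]$ into $S$ and $T\neq\emptyset$, and fix $b^j\in\mathcal K_j$ for $j\in S$. For each $k\in T$ there is a unique vector $u^k$ with $u^k_i=\mathbf 1_{\{i=k\}}$ for $i\in T$ and $b^j\cdot u^k=0$ for $j\in S$. For all $i\in T$ and $b\in\mathcal K_i$,*
$$b\cdot u^i\ge1,\qquad -\,b\cdot u^i<b\cdot u^k\le0\quad\text{for }k\in T\setminus\{i\}.$$

For the sample case, let $R_{\mathcal F}=\inf_{f\in\mathcal F}R(f)$. Let $\mathcal C$ be a class of sets of VC dimension $V<\infty$ that contains $\{f\in J\}$ for all $f\in\mathcal F$ and $J\subseteq[L]$. If $\mathcal F$ has Natarajan dimension $d\ge1$, the counting lemma of Natarajan (1989) allows $V=O(L+d\log(dL))$.

Fix $\delta\in(0,1)$ and a rational number
$$\epsilon\ \ge\ \sqrt{\frac{32\,[\,2V\log(n+1)+\log(8L/\delta)\,]}{n}},\qquad\text{and put }\ \eta=2\epsilon\Lambda .$$
Let $\widehat P_i$ be the empirical distribution of the $i$th sample. We make the usual measurability assumptions. By the VC inequality (Devroye et al., 1996, Theorem 12.5), with probability at least $1-\delta$,
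$$|\widehat P_i(C\cap C')-\tilde P_i(C\cap C')|\le\epsilon\qquad\text{for all }i\in[L],\ C,C'\in\mathcal C.\tag{1}$$
Our rules use $\epsilon$. They do not use $\Lambda$ or $\eta$.

## 3 Learning below the Threshold

### 3.1 The Population Case

The error $R_\ell(g)$ cannot be estimated. We instead ask whether *some* admissible decontamination of $\tilde P_\ell$ is small throughout the region $\{g\ne\ell\}$. It need not be a distribution, and it may be far from $P_\ell$. The next result shows that this is enough.

**Proposition 1.** *Let $\Pi$ be recoverable and let $R(f)\le r\le s$, where $r+2s\le1$. Suppose that a classifier $g$ and vectors $b^\ell\in\mathcal K_\ell$ satisfy*
$$(b^\ell)^T\tilde{\boldsymbol P}\,\big(f\in J,\ g\ne\ell\big)\le s\qquad\text{for all }\ell\in[L],\ J\subseteq[L].\tag{2}$$
*Then $P_\ell(f=\ell,\,g\ne\ell)\le s$ for every $\ell$. In particular, $R(g)\le r+s$.*

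The proof shows that each label $\ell$ of $g$ captures some true class $j$, in the sense that $P_j(f=j,\,g\ne\ell)\le s$. If two labels captured the same class, then $1-r\le P_j(f=j)\le2s$. This is the source of the constant $1/3$. A pivoting argument then uses recoverability to show that each label captures its own class.

### 3.2 A Discrimination Rule

Define the *optimistic error*
$$\widehat\rho(g)=\max_\ell\ \min_{b\in\mathcal K_\ell}\Big\{\max_{C\in\mathcal C}\,b^T\widehat{\boldsymbol P}\big(C\cap\{g\ne\ell\}\big)+\epsilon\|b\|_1\Big\},$$
and let $\widehat g$ minimize $\widehat\rho$ over $\mathcal F$. The inner minimum exists because the objective is continuous and at least $\epsilon\|b\|_1$. The minimizer $\widehat g$ exists because $\widehat\rho(g)$ depends only on the labels that $g$ gives to the sample.

**Theorem 2.** *Let $\Pi$ be recoverable and let $P_1,\dots,P_L$ be arbitrary. If $3R_{\mathcal F}+2\eta<1$, then with probability at least $1-\delta$,*
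$$R(\widehat g)\le 2R_{\mathcal F}+\eta .$$

The number of classes and the noise level enter only through the sampling term $\eta$. The constants do not deteriorate as $R_{\mathcal F}$ approaches $1/3$.

## 4 Lower Bounds

**Theorem 3.** *Let $k\ge2$. In each case below there are $k$ problems on a finite space, with recoverable noise and identical contaminated distributions. Each has a classifier of minmax error at most $r$. Every randomized classifier has minmax error at least $\beta$ on one of them.*

*(a) $0\le r\le1/3$, $L=k+1$, $\Lambda\le3$, and $\beta=2r(1-1/k)$.*

*(b) $r>1/3$, $L=2k-1$, and $\beta=1-(1+\theta)/k$, for any $0<\theta\le\min\{1/2,\,(3r-1)/2\}$.*

*Consequently, for every $n$ and every learning rule, the supremum of the expected minmax error over these problems is at least $\beta$. The same holds for the supremum over jointly irreducible problems, on a larger finite space, that have these noise matrices and a classifier of error at most $r$.*

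In (b), the best achievable worst-class accuracy is about $2/L$, which is only twice that of random guessing. In the construction, $k$ of the classes sit at the vertices of a path. Any one of them may occupy a common region, while the others occupy the edges that point towards it. The data do not reveal which one it is. Each edge needs one auxiliary class, and separating the two classes on an edge costs an error of $1/3$.

The upper bound depends on the specific form of recoverability.

**Proposition 2.** *For every $r\in(0,1/2)$ there are two problems with $L=3$ and identical contaminated distributions, each with a classifier of minmax error $r$ and an invertible $\Pi$ satisfying $\pi_{ii}>1/2$ for all $i$. Every randomized classifier has minmax error at least $1/2$ on one of them.*

## 5 Stable Decontamination in Polynomial Time

Minimizing $\widehat\rho$ is a nonconvex problem. A natural alternative is to estimate each $P_\ell$ by the residue of Blanchard and Scott, which subtracts from $\tilde P_\ell$ the largest possible total weight of the other $\tilde P_j$. This is unstable, as the following example shows.

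Take $P_1=\delta_1$, $P_2=\delta_2$ and $P_3=(1-r)\delta_3+r\delta_2$, with the recoverable noise
$$\tilde P_1=\tfrac12(P_1+P_3),\qquad \tilde P_2=(1-\tfrac r2)\tilde P_1+\tfrac r2P_2,\qquad\tilde P_3=P_3 .$$
Nonnegativity of $\tilde P_1-\nu_2\tilde P_2-\nu_3\tilde P_3$ at the point $2$ means $(2-r/2)\nu_2+2\nu_3\le1$. The largest total weight is attained at $\nu_3=0$, and the residue is $(\delta_1+(1-r)\delta_3)/(2-r)$. Its total variation distance from $P_1$ tends to $1/2$ as $r\to0$, although the optimal error is at most $r$.

### 5.1 Impurity

We measure the failure of joint irreducibility by
$$\iota=\sup\Big\{\sum_j\gamma_j^-:\ \sum_j\gamma_j=1,\ \ \gamma^T\boldsymbol P(C)\ge-\eta\|\gamma\|_1\text{ for all }C\in\mathcal C\Big\}.$$

**Lemma 2.** *(a) If $\bar r:=R_{\mathcal F}+\eta<1/2$, then $\iota\le\bar r/(1-2\bar r)$.*

*(b) Let the $P_j$ be jointly irreducible. Let $\mathcal C$ run through an increasing sequence of classes whose union approximates every measurable set in $\sum_jP_j$-measure, and let $\eta\to0$. Then $\iota\to0$.*

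### 5.2 Pivoted Residues

The candidates for the $k$th row of $\Pi^{-1}$ form the polyhedron
$$Z_k=\{b\in\mathcal K_k:\ b^T\widehat{\boldsymbol P}(C)\ge-\epsilon\|b\|_1\text{ for all }C\in\mathcal C\}.$$
The constraints are linear because $\|b\|_1=2b_k-1$ on $\mathcal K_k$. The algorithm has three steps.

1. Start with $S=\emptyset$ and repeat until $S=[L]$. From the rows $(b^j)_{j\in S}$, form the vectors $u^k$, $k\notin S$, of Lemma 1(c). Compute $\mu_k=\max_{b\in Z_k}b\cdot u^k$ for each $k\notin S$. For a $k$ with the largest $\mu_k$, let $b^k$ be a maximizing vertex, and add $k$ to $S$.
2. Let $M$ be the matrix with rows $b^k$. Holding $M$ fixed, replace each $b^k$ by a vertex of $Z_k$ that maximizes $b^TM^{-1}e_k$.
3. Output $\widehat Q_k=(b^k)^T\widehat{\boldsymbol P}$, together with a mixture $\bar g$ of classifiers in $\mathcal F$ that minimizes $\max_\ell\widehat Q_\ell(\bar g\ne\ell)$.

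In the first round $u^k=e_k$, so the algorithm computes empirical versions of the original residues. It keeps only that of the most contaminated class, and recomputes the others relative to it.

We assume two oracles. One minimizes a weighted sum over the sample points in a set $C\in\mathcal C$. The other minimizes a cost-sensitive empirical risk over $\mathcal F$. Both are trivial for the family of all classifiers on a finite space.

**Theorem 4.** *Let $\Pi$ be recoverable and $\iota\le1/14$. With probability at least $1-\delta$, the algorithm runs in oracle time polynomial in $n$, $L$ and the bit length of $\epsilon$, and*
$$\max_k\sup_{C\in\mathcal C}|\widehat Q_k(C)-P_k(C)|\le2\iota+\eta,\qquad R(\bar g)\le(1+\iota)R_{\mathcal F}+\iota+28\iota^2+2\eta .$$
*The condition on $\iota$ holds whenever $\bar r=R_{\mathcal F}+\eta\le1/16$, and in that case $R(\bar g)\le2R_{\mathcal F}+3\eta+40\,\bar r^{\,2}$.*

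Errors do not accumulate over the $L$ rounds, and $\Pi$ enters only through $\eta$.

Under joint irreducibility the theorem also gives consistency at any error level. Let $\mathcal F$ and $\mathcal C$ grow with $n$, with $\mathcal C$ as in Lemma 2(b) and $R_{\mathcal F}$ tending to the optimal error. If they grow slowly enough that $\epsilon\to0$ with $\delta=1/n$, then $R(\bar g)$ converges in probability to the optimal error. This recovers the consistency theorem of Blanchard and Scott with an oracle-efficient algorithm, whose design they left open.

## 6 Discussion

In topic modeling and in learning from partial labels, one observes $N\ge L$ mixtures and the noise need not be recoverable. The upper bound survives up to the names of the classes.

**Corollary 1.** *Let $\Pi$ be an $N\times L$ stochastic matrix of full column rank, and let $\Lambda$ be the largest $\ell_1$ norm of a row of some left inverse. Replace $L$ by $N$ in $\epsilon$, and replace $\mathcal K_\ell$ by $\{b\in\mathbb R^N:\sum_jb_j=1\}$ in $\widehat\rho$. If $3R_{\mathcal F}+2\eta<1$, then with probability at least $1-\delta$ some permutation $\sigma$ satisfies $R(\sigma\circ\widehat g)\le2R_{\mathcal F}+\eta$.*

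We have not shown that $1/3$ is the threshold for this version. Theorem 1 is sharp uniformly in $L$, and we do not determine the exact curve for each fixed $L$. We also do not claim that $\eta$ is the optimal sampling term. Finally, it is open whether an efficient algorithm can reach error $2r$ all the way to the threshold.

# Supplemental Material

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

For $b\in\mathcal K_i$ and $u\in\mathbb R^L$,
$$b\cdot u=u_i+\sum_{j\ne i}|b_j|(u_i-u_j).$$
Hence $b\cdot u\ge u_i$ if $u_i$ is a largest coordinate of $u$, and $b\cdot u\le u_i$ if it is a smallest one.

(a) It follows that every coordinate of $u$ lies between $\min_i(Mu)_i$ and $\max_i(Mu)_i$. So $M$ is invertible and $M^{-1}\ge0$. Since $M\mathbf 1=\mathbf 1$, the inverse is stochastic.

(b) The vector $x=M^{-1}e_i$ is nonnegative and nonzero. If its maximum were attained at $j\ne i$, then $0=(Mx)_j\ge x_j>0$. The maximum is therefore attained at $i$, and $b\cdot x\ge x_i>0$.

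(c) Apply (a) to the matrix with rows $b^j$ for $j\in S$ and $e_i$ for $i\in T$. The $u^k$ are columns of its stochastic inverse. Thus $u^k\ge0$, and $u=\sum_{k\in T}u^k$ is at most $1$, with equality on $T$.

Let $i\in T$ and $b\in\mathcal K_i$. For $k\ne i$, the coordinate $u_i^k=0$ is a smallest one, so $b\cdot u^k\le0$. The coordinate $u_i=1$ is a largest one, so $b\cdot u\ge1$. Together these give $b\cdot u^i\ge1+\sum_{k\in T\setminus\{i\}}|b\cdot u^k|$. ∎

### A.2 Proof of Proposition 1

Let $A$ be the matrix with rows $(b^\ell)^T\Pi$, so that $(b^\ell)^T\tilde{\boldsymbol P}=\sum_jA_{\ell j}P_j$. Its rows sum to one, and $A_{\ell\ell}>0$ by Lemma 1(b) with $M=B$. Define
$$w_{j\ell}=P_j(f=j,\ g\ne\ell)-s .$$
We must show that $w_{\ell\ell}\le0$ for all $\ell$.

*Step 1: two inequalities.* Fix $\ell$. Let $J=\{j:A_{\ell j}>0\}$ and $a=\sum_jA_{\ell j}^-$, so that $\sum_jA^+_{\ell j}=1+a$. The set $E=\{f\in J,\ g\ne\ell\}$ has $P_j(E)\ge w_{j\ell}+s$ for $j\in J$. For $j\notin J$ it has $P_j(E)\le R_j(f)\le s$. By (2),
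$$s\ \ge\ \sum_jA_{\ell j}P_j(E)\ \ge\ \sum_jA_{\ell j}^+w_{j\ell}+(1+a)s-as .$$
Therefore
$$\sum_jA^+_{\ell j}\,w_{j\ell}\le0\qquad\text{for every }\ell.\tag{S.1}$$
For $\ell\ne m$, the sets $\{g\ne\ell\}$ and $\{g\ne m\}$ cover the space. So for every $j$,
$$w_{j\ell}+w_{jm}\ge P_j(f=j)-2s\ge1-r-2s\ge0 .\tag{S.2}$$

*Step 2: the bad labels are permuted.* Suppose that $T=\{\ell:w_{\ell\ell}>0\}$ is nonempty. For $\ell\in T$, the term $j=\ell$ in (S.1) is positive. So there is $\sigma(\ell)\ne\ell$ with $A_{\ell\sigma(\ell)}>0$ and $w_{\sigma(\ell)\ell}<0$. By (S.2),
$$w_{\sigma(\ell)m}\ge-w_{\sigma(\ell)\ell}>0\qquad\text{for all }m\ne\ell.\tag{S.3}$$
This shows that $\sigma$ is injective. Taking $m=\sigma(\ell)$ shows that $\sigma(\ell)\in T$. Hence $\sigma$ is a permutation of $T$ without fixed points, and we may define positive weights on $T$ by $v_{\sigma(\ell)}=-w_{\sigma(\ell)\ell}$.

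Fix $\ell\in T$. For $j\in T\setminus\{\sigma(\ell)\}$ we have $w_{j\ell}\ge v_j$ by (S.3). For $j\notin T$ we have $w_{j\ell}\ge-w_{jj}\ge0$ by (S.2). Substituting in (S.1) gives
$$\sum_{j\in T\setminus\{\sigma(\ell)\}}A^+_{\ell j}v_j\ \le\ A_{\ell\sigma(\ell)}\,v_{\sigma(\ell)} .\tag{S.4}$$

*Step 3: recoverability excludes this.* Apply Lemma 1(c) with the true rows $B^j$, $j\notin T$, and put $y^k=Bu^k$ for $k\in T$. Then $y^k$ vanishes outside $T$, $y^k_k>0$, and
$$-y^j_j<y^k_j\le0\qquad\text{for }j\in T\setminus\{k\}.$$
Choose $k\in T$ to maximize $y^k_k/v_k$, and call the maximum $t>0$. Then $y_j^k>-tv_j$ for all $j\in T\setminus\{k\}$.

Let $\ell=\sigma^{-1}(k)$, which lies in $T\setminus\{k\}$. Lemma 1(c) gives $b^\ell\cdot u^k\le0$. On the other hand, $u^k=\Pi y^k$, so
$$b^\ell\cdot u^k=\sum_{j\in T}A_{\ell j}y^k_j\ \ge\ A_{\ell k}\,tv_k+\sum_{j\in T\setminus\{k\}}A^+_{\ell j}y^k_j\ >\ t\Big(A_{\ell k}v_k-\sum_{j\in T\setminus\{k\}}A^+_{\ell j}v_j\Big)\ \ge\ 0 .$$
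The middle inequality is strict because $A_{\ell\ell}>0$, and the last one is (S.4). This contradiction shows that $T$ is empty.

Finally, $R_\ell(g)\le P_\ell(f\ne\ell)+P_\ell(f=\ell,\,g\ne\ell)\le r+s$. ∎

### A.3 Proof of Theorem 2

Assume (1). Take $f\in\mathcal F$ with $r=R(f)$ close enough to $R_{\mathcal F}$ that $3r+2\eta<1$, and put $s=r+\eta$.

For $b=B^\ell$ and $C\in\mathcal C$,
$$b^T\widehat{\boldsymbol P}(C\cap\{f\ne\ell\})+\epsilon\|b\|_1\le P_\ell(C\cap\{f\ne\ell\})+2\epsilon\Lambda\le s .$$
Hence $\widehat\rho(\widehat g)\le\widehat\rho(f)\le s$.

Let $b^\ell$ attain the inner minimum in $\widehat\rho(\widehat g)$. By (1), for every $C\in\mathcal C$,
$$(b^\ell)^T\tilde{\boldsymbol P}(C\cap\{\widehat g\ne\ell\})\le(b^\ell)^T\widehat{\boldsymbol P}(C\cap\{\widehat g\ne\ell\})+\epsilon\|b^\ell\|_1\le s .$$
This includes (2), and $r+2s=3r+2\eta<1$. Proposition 1 gives $R(\widehat g)\le2r+\eta$. Now let $r$ tend to $R_{\mathcal F}$. ∎

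## B Proofs for Section 4

### B.1 Proof of Theorem 3

**(a)** The classes are $0,1,\dots,k$ and the space is $\{0,0',*,1,\dots,k\}$. Put $\alpha=r/(1-r)$. For $i\in[k]$ define
$$\tilde P_0=(1-r)\delta_0+r\delta_{0'},\qquad D_i=(1-r)\delta_i+r\delta_*,\qquad\tilde P_i=(1-\alpha)D_i+\alpha\tilde P_0 .$$
In problem $\ell\in[k]$, let $P_0=\tilde P_0$, $P_\ell=\tilde P_\ell$, and $P_i=D_i$ for the other $i$.

The rows of $\Pi^{-1}$ are $e_0$, $e_\ell$ and $(e_i-\alpha e_0)/(1-\alpha)$. So the noise is recoverable, and $\Lambda=1/(1-2r)\le3$. Consider the classifier that labels $*$ and $0'$ with $\ell$ and every other point with itself. Its error is $r$ on each class; on class $\ell$ this is $\alpha(1-r)=r$.

Each $\tilde P_\ell$, $\ell\in[k]$, equals $(1-2r)\delta_\ell$ plus a measure of mass $2r$ that does not depend on $\ell$. Every randomized $g$ therefore satisfies
$$\sum_{\ell=1}^k\tilde P_\ell(g=\ell)\le k(1-2r)+2r .$$
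For some $\ell$, its error on class $\ell$ in problem $\ell$ is at least $2r(1-1/k)$.

**(b)** The classes are $1,\dots,k$, together with auxiliary classes $h_1,\dots,h_{k-1}$. Let $G_0$ and $G_m^+,G_m^-$, for $m\in[k-1]$, be uniform distributions on disjoint three-point blocks. Define
$$H_m=\tfrac12(G_m^++G_m^-),\qquad\bar H=\frac1{k-1}\sum_mH_m,$$
$$U_i=(1-\theta)G_0+\frac{\theta}{k-1}\Big(\sum_{m<i}G_m^-+\sum_{m\ge i}G_m^+\Big),\qquad i\in[k].$$
The contaminated distributions are
$$\tilde P_{h_m}=H_m,\qquad\tilde P_i=\frac\theta kU_i+\Big(1-\frac\theta k\Big)\bar H .$$
In problem $\ell\in[k]$, let $P_{h_m}=H_m$ and
$$P_i=\begin{cases}\theta U_i+(1-\theta)G_i^+,&i<\ell,\\ U_\ell,&i=\ell,\\ \theta U_i+(1-\theta)G_{i-1}^-,&i>\ell.\end{cases}$$

*The noise is recoverable.* With $c=k(k-1)/(2\theta^2)$, the definitions give
$$\theta U_i=k\tilde P_i-\frac{k-\theta}{k-1}\sum_m\tilde P_{h_m},$$
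$$G_i^+=\tilde P_{h_i}+c(\tilde P_i-\tilde P_{i+1}),\qquad G_{i-1}^-=\tilde P_{h_{i-1}}+c(\tilde P_i-\tilde P_{i-1}).$$
Since $(k-\theta)/(k-1)\ge1>1-\theta$, each $P_i$ is an affine combination of the contaminated distributions in which only $\tilde P_i$ has a positive coefficient. The same is trivially true of $P_{h_m}$. By Lemma 1(a), $\tilde{\boldsymbol P}=\Pi\boldsymbol P$ with $\Pi$ recoverable.

*A good classifier exists.* In problem $\ell$, label the block of $G_0$ with $\ell$. For each $m$, exactly one of $G_m^+,G_m^-$ appears with weight $1-\theta$ in the definition of some $P_i$, $i\ne\ell$. Label two points of that block with $i$, and label the other four points in the support of $H_m$ with $h_m$.

Each auxiliary class has error $1/3$. Each class $i\in[k]$ has error at most $1-\frac23(1-\theta)=\frac13+\frac23\theta\le r$.

*No classifier is good for all the problems.* We have $U_\ell\le(1-\theta)G_0+2\theta\bar H$ for every $\ell$. Hence every randomized $g$ satisfies $\sum_\ell U_\ell(g=\ell)\le1+\theta$. For some $\ell$, its error on class $\ell$ in problem $\ell$ is at least $1-(1+\theta)/k$.

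**Finite samples.** The data have the same law in all $k$ problems. Averaging a rule's output over the data gives a single randomized classifier. Its minmax error in each problem is at most the expected minmax error of the rule, so the bounds carry over.

For the last claim, add a new point $z_j$ for each class, and replace $P_j$ by $(1-\zeta)P_j+\zeta\delta_{z_j}$ while keeping $\Pi$. The new distributions are jointly irreducible. Labeling $z_j$ with $j$ keeps the error of each good classifier at most $r$. The law of the data moves by at most $Ln\zeta$ in total variation, and the error of any classifier moves by at most $\zeta$. Let $\zeta\to0$. ∎

### B.2 Proof of Theorem 1

Let $r\le1/3$. The rule returns any $g\in\mathcal F$ for which there are $b^\ell\in\mathcal K_\ell$ satisfying (2), with $s=r$, for all $f\in\mathcal F$. Such a $g$ exists: take one with $R(g)\le r$, and $b^\ell=B^\ell$. Proposition 1 shows that the returned classifier has error at most $2r$.

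The matching lower bound, and the value $1$ for $r>1/3$, follow from Theorem 3 as $k\to\infty$. Here $\mathcal F$ may be either the $k$ good classifiers or all classifiers. ∎

### B.3 Proof of Proposition 2

Take indices modulo $3$, and let $t=r/(4-6r)\in(0,1/2)$. Set
$$P_i=(1-r)\delta_i+r\delta_{i+1},\qquad P_i'=r\delta_i+(1-r)\delta_{i+1}.$$
Each triple has a classifier of minmax error $r$. The choice of $t$ means that $2t(1-r)=(\frac12+t)r$, which gives
$$(\tfrac12+t)P_i+(\tfrac12-t)P_{i+1}=(\tfrac12+t)P'_i+(\tfrac12-t)P'_{i-1}.$$
Both mixing matrices are strictly diagonally dominant, hence invertible.

Since $P_i+P_i'=\delta_i+\delta_{i+1}$, every randomized $g$ has $\sum_i(P_i+P'_i)(g=i)\le3$. One of the six accuracies is therefore at most $1/2$. ∎

## C Proofs for Sections 5 and 6

### C.1 Proof of Lemma 2

(a) Let $\gamma$ be feasible in the definition of $\iota$. Put $a=\sum_j\gamma_j^-$ and $J=\{j:\gamma_j<0\}$. For $f\in\mathcal F$ with $R(f)=r$, evaluating on $\{f\in J\}$ gives
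$$-\eta(1+2a)\le\gamma^T\boldsymbol P(f\in J)\le(1+a)r-a(1-r).$$
Thus $a(1-2r-2\eta)\le r+\eta$. Let $r$ tend to $R_{\mathcal F}$.

(b) Suppose not. Along a subsequence there are feasible vectors $\gamma$ with $\sum_j\gamma_j^-$ bounded away from zero, such that $\gamma/\|\gamma\|_1$ converges. The limit $z$ has a negative coordinate.

The signed measure $z^T\boldsymbol P$ is nonnegative on each class in the sequence, hence on all measurable sets. It is nonzero, because jointly irreducible distributions are linearly independent (Blanchard and Scott, 2014, Lemma B.1). Normalizing it contradicts joint irreducibility. ∎

### C.2 Proof of Theorem 4

Assume (1). Then $B^k\in Z_k$ for all $k$.

For $b\in Z_k$, put $\gamma=\Pi^Tb$, so that $b^T\tilde{\boldsymbol P}=\gamma^T\boldsymbol P$ and $b\cdot u=\gamma\cdot Bu$ for all $u$. We have $\|b\|_1\le\Lambda\|\gamma\|_1$. Hence $\gamma^T\boldsymbol P(C)\ge-2\epsilon\|b\|_1\ge-\eta\|\gamma\|_1$ for all $C\in\mathcal C$. Write
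$$a=\sum_j\gamma_j^-,\qquad p=\sum_{j\ne k}\gamma_j^+ .$$
Then $a\le\iota$ by the definition of $\iota$. Lemma 1(b) gives $\gamma_k>0$, so $\gamma_k=1+a-p$. Moreover $\|b\|_1\le\Lambda(1+2\iota)\le2\Lambda$. In particular $Z_k$ is bounded and $\epsilon\|b\|_1\le\eta$.

Put $\lambda=4\iota/(1-2\iota)$, so that $\lambda\le14\iota/3\le1/3$. A row $b\in Z_j$ with $p\le3a$ has $\gamma_j\ge1-2\iota$ and $\sum_{i\ne j}|\gamma_i|\le4\iota$. For such a row,
$$\gamma\cdot y=0\quad\Longrightarrow\quad|y_j|\le\lambda\|y\|_\infty .\tag{S.5}$$

*Step 1 of the algorithm.* We show by induction that every selected row has $p\le3a$. Consider a round that selects $k$, and let $\mu=\mu_k$ and $y=Bu^k$.

By Lemma 1(c), $0<y_k\le\mu$. For $i\notin S\cup\{k\}$, the same lemma and the choice of $k$ give
$$0\ \ge\ y_i\ \ge\ -B^i\cdot u^i\ \ge\ -\mu_i\ \ge\ -\mu .$$
For $j\in S$ we have $b^j\cdot u^k=0$. The induction hypothesis and (S.5) give $|y_j|\le\|y\|_\infty/3$. Thus $\|y\|_\infty$ is attained outside $S$, and it is at most $\mu$.

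It follows that $y_j\le\mu/3$ for every $j\ne k$. The selected row therefore satisfies
$$\mu=\gamma\cdot y\le(1+a-p)\mu+p\mu/3+a\mu ,$$
which is $p\le3a$.

*Step 2 of the algorithm.* Fix $k$ and let $y=BM^{-1}e_k$. For $j\ne k$, the $j$th row of $M$ annihilates $M^{-1}e_k$, so (S.5) gives $|y_j|\le\lambda\|y\|_\infty$. Also $y_k>0$ by Lemma 1(b). Hence $\|y\|_\infty=y_k$.

The new row is a maximizer over $Z_k$, which contains $B^k$. So
$$y_k\le\gamma\cdot y\le(1+a-p)y_k+(p+a)\lambda y_k .$$
Thus $p-a\le(p+a)\lambda$. As $\lambda\le1/3$, this gives $p\le2a$, and then
$$\gamma_k\ge1-3a\lambda\ge1-14\iota^2 .\tag{S.6}$$

*The distributions.* Let $Q_k=\gamma^T\boldsymbol P$ for the final row. The vector $\gamma-e_k$ sums to zero and has $\ell_1$ norm $2\max(a,p)\le4\iota$. So $|Q_k-P_k|\le2\iota$ on every measurable set. Since $|\widehat Q_k-Q_k|\le\eta$ on $\mathcal C$, the first bound follows.

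*The classifier.* Let $f\in\mathcal F$ have $R(f)=r$. Since $P_j(f=k)\le r$ for $j\ne k$, (S.6) gives
$$Q_k(f=k)\ge(1-14\iota^2)(1-r)-\iota r,\qquad\text{so}\qquad Q_k(f\ne k)\le(1+\iota)r+14\iota^2 .$$
By the choice of $\bar g$, for every $k$,
$$Q_k(\bar g\ne k)\le(1+\iota)r+14\iota^2+2\eta .$$
On the other hand, (S.6) gives
$$Q_k(\bar g\ne k)\ge\gamma_kR_k(\bar g)-a\ge R_k(\bar g)-14\iota^2-\iota .$$
Combining these and letting $r$ tend to $R_{\mathcal F}$ proves the second bound.

If $\bar r\le1/16$, Lemma 2(a) gives $\iota\le\frac87\bar r\le\frac1{14}$ and $\iota\le\bar r+\frac{16}7\bar r^2$. Substituting gives the last bound, since $\frac{16}7+\frac87+\frac{256}7=40$.

*Running time.* Steps 1 and 2 solve $O(L^2)$ linear programs over the polytopes $Z_k$. Their constraints have polynomial bit length, and the first oracle separates them. Their vertices therefore have polynomial bit length. So do the objectives, which solve linear systems formed from such vertices.

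The dual of Step 3 maximizes $\min_{f\in\mathcal F}\sum_\ell q_\ell\widehat Q_\ell(f\ne\ell)$ over probability vectors $q$. It is a linear program in $L+1$ variables, and the second oracle separates its constraints. Linear programs with a separation oracle and constraints of polynomial bit length can be solved in oracle-polynomial time, together with an optimal vertex and an optimal dual solution (Grötschel et al., 1988, Chapter 6). ∎

### C.3 Proof of Corollary 1

The rows of a left inverse of $\Pi$ sum to one, because $\Pi\mathbf 1=\mathbf 1$. The argument of Section A.3 therefore yields (2) for $g=\widehat g$, with $s=r+\eta$ and $r+2s<1$.

Inequalities (S.1) and (S.2) did not use recoverability, and (S.2) is now strict. By (S.1), each $\ell$ has some $\sigma(\ell)$ with $w_{\sigma(\ell)\ell}\le0$. By (S.2), $\sigma$ is injective, hence a permutation. Then $P_{\sigma(\ell)}(\widehat g\ne\ell)\le r+s$ for every $\ell$.

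Let $r$ tend to $R_{\mathcal F}$ along a sequence on which $\sigma$ is constant. ∎
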